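\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\conv}{\mathrm{conv}}

\title{An elementary proof of optimal terminal dimensionality reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Given $\varepsilon\in(0,1)$ and a set $X$ of $n>1$ points in $\BR^d$, a theorem of Narayanan and Nelson provides a map $f:\BR^d\to\BR^m$, with $m=O(\varepsilon^{-2}\log n)$, for which
\[
\forall x\in X\ \forall y\in\BR^d,\quad \|x-y\|_2\le\|f(x)-f(y)\|_2\le(1+\varepsilon)\|x-y\|_2 .
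\]
Its known proofs combine a theorem on suprema of random processes with the minimax theorem. We give a short, self-contained proof that uses neither. The first is replaced by one union bound and a second moment calculation in the style of Maurey. The second is replaced by differentiating an explicit function at its maximum. All that we need to know about random matrices is the Chernoff bound for the length of the image of one fixed vector.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many algorithms for geometric data begin with {\it dimensionality reduction}: the input is moved to a space with few coordinates, where it is cheaper to store and to process, by a map that nearly preserves distances. In Euclidean space the basic tool for this is the Johnson-Lindenstrauss (JL) lemma.

\begin{lemma}[\cite{JL84}]
For every $\varepsilon\in(0,1)$ and every set $X$ of $n>1$ points in $\BR^d$, some map $f:X\to\BR^m$ with $m=O(\varepsilon^{-2}\log n)$ satisfies
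\[
\forall x,y\in X,\quad \|x-y\|_2\le\|f(x)-f(y)\|_2\le(1+\varepsilon)\|x-y\|_2 .
\]
\end{lemma}

This bound on $m$ is tight when, say, $\varepsilon\ge\min(n,d)^{-0.49}$ \cite{LN17,AK17}. The sharp order for smaller $\varepsilon$ was recently settled by Jain \cite{Jain26}.

Elkin, Filtser and Neiman \cite{EFN17} studied {\it terminal embeddings}, for which only $x$ has to lie in $X$, while $y$ ranges over all of $\BR^d$. They obtained constant distortion in dimension $O(\log n)$. Mahabadi, Makarychev, Makarychev and Razenshteyn \cite{MMMR18} reached distortion $1+\varepsilon$ in dimension $O(\varepsilon^{-4}\log n)$. Narayanan and Nelson then matched the JL lemma.

\begin{theorem}[\cite{NN19}]\label{thm:main}
For every $\varepsilon\in(0,1)$ and every set $X$ of $n>1$ points in $\BR^d$, some map $f:\BR^d\to\BR^m$ with $m=O(\varepsilon^{-2}\log n)$ satisfies
\[
\forall x\in X\ \forall y\in\BR^d,\quad \|x-y\|_2\le\|f(x)-f(y)\|_2\le(1+\varepsilon)\|x-y\|_2 .
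\]
\end{theorem}

The JL lemma follows from a Chernoff bound and a union bound, but the proofs of Theorem~\ref{thm:main} have needed much more. The one in \cite{NN19} uses Dirksen's chaining bound for empirical processes \cite{Dirksen16}, Talagrand's majorizing measures theorem, and von Neumann's minimax theorem. The shortest later proof that we know is by Chiclana, Iwen and Roach \cite{CIR24}, who also treat infinite $X$. It keeps the minimax step and obtains the probabilistic step from the matrix deviation inequality \cite[Theorem 9.1.1]{Vershynin18}, whose proof again rests on majorizing measures. For Gaussian matrices one could appeal instead to Gordon's comparison theorem \cite{Gordon88}. On each of these routes, the main difficulty lies inside the quoted theorem. An elementary construction appears in recent work of Munteanu et al.\ \cite{MRSS26} on polygonal curves, but its dimension grows as $\varepsilon^{-4}$.

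Our contribution is a proof of Theorem~\ref{thm:main} at the same level as the usual proof of the JL lemma. It consists of three short lemmas and a calculation, and this count includes the proof of the Chernoff bound. It uses no chaining, comparison inequality or duality theorem, and it treats all $\varepsilon$, $n$ and $d$ at once.

\begin{remark}
The other conclusions of \cite{NN19} are recovered as well. The underlying random matrix is oblivious to $X$, may have i.i.d.\ subgaussian entries, and works with high probability. When it works, $f$ can be evaluated at every point in polynomial time.
\end{remark}

\subsection{Overview of approach}\label{sec:approach}

We first recall the earlier construction, whose outline we keep. A matrix $\Pi\in\BR^{m\times d}$ is chosen, and each $x\in X$ is sent to $(\Pi x,0)\in\BR^{m+1}$. A general point is written as $y=x_0+\rho u$, where $x_0$ is a nearest point of $X$ and $u$ is a unit vector. It is sent to $(\Pi x_0,0)+\rho\tilde u$ for some unit vector $\tilde u\in\BR^{m+1}$. In \cite{EFN17}, $\tilde u$ is always the last basis vector. In \cite{MMMR18,NN19}, the minimax theorem supplies a $\tilde u$ with $\langle\tilde u,(\Pi v,0)\rangle\approx\langle u,v\rangle$ for all $v$ in
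\begin{equation}\label{eqn:V}
V=\left\{\frac{x-x'}{\|x-x'\|_2}\ :\ x,x'\in X,\ x\ne x'\right\}.
\end{equation}
Narayanan and Nelson identified the property of $\Pi$ that makes the error in these inner products $O(\gamma)$.

\begin{defn}[\cite{NN19}]
A matrix $\Pi$ has {\it $\gamma$-convex hull distortion} on a set $V$ of unit vectors if $\|\Pi p\|_2$ is within $\gamma$ of $\|p\|_2$ for every $p$ in the convex hull $\conv(V)$.
\end{defn}

The difficulty is to achieve this with $m=O(\gamma^{-2}\log|V|)$. Consider the quadratic form
\[
Q(z)=\|\Pi z\|_2^2-\|z\|_2^2 .
\]
If $\Pi$ preserves inner products within $V$ up to $\gamma$, then $|Q|\le\gamma$ on $\conv(V)$ by bilinearity. For short vectors this gives only convex hull distortion $\sqrt\gamma$ (see \cite[Section 3.1]{IR22}), and hence dimension $O(\varepsilon^{-4}\log n)$. What is needed is $|Q(p)|=O(\gamma\|p\|_2)$ whenever $\|p\|_2\ge\gamma$.

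To get this, we apply the JL union bound to {\it sums} of elements of $V$. There are at most $|V|^{2k}$ sums with $2k$ terms, so a single matrix with $O(\gamma^{-2}\log|V|)$ rows preserves their squared lengths with relative error $\gamma\sqrt k$, for all $k\le\gamma^{-2}$ at once. A point $p\in\conv(V)$ is the expectation of an average of $k$ random elements of $V$. For $k\approx\|p\|_2^{-2}$, this average has mean square length $O(\|p\|_2^2)$. Taking expectations then bounds $|Q(p)|$ by $O(\gamma\sqrt k\,\|p\|_2^2)=O(\gamma\|p\|_2)$. The random average need not be close to $p$. We use an exact formula for $Q(p)$ as an expectation, so there is no approximation error for which chaining would be required.

To find $\tilde u$, we maximize $\langle u,p\rangle-\|(\Pi p,\gamma)\|_2$ over $p\in\conv(V)$, and we normalize the vector $(\Pi p,\gamma)$ at the maximizer. The derivative of the objective in direction $v$ is then exactly the error $\langle u,v\rangle-\langle\tilde u,(\Pi v,0)\rangle$ that has to be bounded.

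The ingredients have precedents. Sampling from a convex combination is Maurey's empirical method \cite{Pisier81}. Closest to our use of it are Oliveira's transfer principle \cite[Lemma 5.1]{Oliveira13} and its variant by Lecu\'e and Mendelson \cite[Lemma 2.7]{LM14}, which carry a lower bound on a quadratic form from sparse vectors to all vectors by taking expectations. Letting the tolerance grow as $\sqrt k$ resembles the multiresolution restricted isometry property of \cite{ORS15}, where it is the input to a chaining argument. Smoothing a norm is a standard device in optimization \cite{Nesterov05}. What is new, to our knowledge, is that matching the sample size to $\|p\|_2$ yields optimal convex hull distortion from the one-vector tail bound alone, and that the smoothing parameter supplies the extra coordinate of the embedding.

\section{Preliminaries}

We write $S^{d-1}$ for the unit sphere of $\BR^d$, and call a set $V$ {\it symmetric} if $V=-V$. A {\it Gaussian matrix} is a random $\Pi\in\BR^{m\times d}$ with independent $N(0,1/m)$ entries. Throughout, $Q(z)=\|\Pi z\|_2^2-\|z\|_2^2$. We need one standard estimate (see \cite{IM98,DG03}), and we include its proof.

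\begin{lemma}\label{lem:tail}
For a Gaussian matrix $\Pi$, a fixed $z\in\BR^d$ and $0<t\le1$,
\[
\BP\left(|Q(z)|>t\|z\|_2^2\right)\le2e^{-mt^2/8}.
\]
\end{lemma}

\begin{proof}
We may assume $\|z\|_2=1$. Then $mQ(z)=\sum_{i=1}^m(g_i^2-1)$ for independent standard normal variables $g_i$. For $|\lambda|\le1/4$,
\[
\ln\BE\,e^{\lambda(g_i^2-1)}=-\lambda-\tfrac12\ln(1-2\lambda)=\sum_{j\ge2}\frac{(2\lambda)^j}{2j}\le2\lambda^2 .
\]
Markov's inequality for $e^{\lambda mQ(z)}$ with $\lambda=\pm t/4$ bounds each tail by $e^{-mt^2/4+mt^2/8}$.
\end{proof}

\section{Construction of the Terminal Embedding}

\subsection{Dimensionality Reduction on a Convex Hull}\label{sec:hull}

\begin{lemma}\label{lem:hull}
Let $V\subset S^{d-1}$ be finite, nonempty and symmetric, and let $\gamma,\delta\in(0,1)$. With probability at least $1-\delta$, a Gaussian matrix with $m\ge8\gamma^{-2}\ln(3|V|^2/\delta)$ rows satisfies
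\begin{equation}\label{eqn:hull}
\forall p\in\conv(V),\quad |Q(p)|\le2\gamma\max(\|p\|_2,\gamma).
\end{equation}
\end{lemma}

\begin{proof}
Consider the event that, for every integer $1\le k\le\gamma^{-2}$,
\begin{equation}\label{eqn:sums}
|Q(s)|\le\gamma\sqrt k\,\|s\|_2^2\quad\text{whenever } s=v_1+\dots+v_{2k}\text{ with }v_1,\dots,v_{2k}\in V,
\end{equation}
repetitions being allowed. By Lemma~\ref{lem:tail} and a union bound, it fails with probability at most
\[
\sum_{k\ge1}|V|^{2k}\cdot2e^{-m\gamma^2k/8}\le2\sum_{k\ge1}(\delta/3)^k\le\delta .
\]
Fix a matrix for which the event holds.

Given $p\in\conv(V)$, put $r=\max(\|p\|_2,\gamma)\le1$ and $k=\lfloor r^{-2}\rfloor$. Then $1\le k\le\gamma^{-2}$ and $kr^2\le1\le(k+1)r^2$. The point $p$ is the mean of a probability distribution on $V$. Draw $2k$ independent samples from it, and let $a$ be the sum of the first $k$ and $b$ the sum of the rest. Then $\BE a=\BE b=kp$, and
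\[
\BE\|a\|_2^2=\BE\|b\|_2^2=k+k(k-1)\|p\|_2^2\le k(k+1)r^2+k(k-1)r^2=2k^2r^2 .
\]
Since $a$ and $b$ are independent,
\[
\BE\left[Q(a+b)-Q(a-b)\right]=4\,\BE\left[\langle\Pi a,\Pi b\rangle-\langle a,b\rangle\right]=4k^2Q(p).
\]
Since $V$ is symmetric, Eq.~\eqref{eqn:sums} applies to both $a+b$ and $a-b$. With the parallelogram law, this gives
\[
4k^2|Q(p)|\le\gamma\sqrt k\;\BE\left[2\|a\|_2^2+2\|b\|_2^2\right]\le8\gamma\sqrt k\,k^2r^2 .
\]
Hence $|Q(p)|\le2\gamma\sqrt k\,r^2\le2\gamma r$.
\end{proof}

\subsection{Completing the Embedding}\label{sec:complete}

The rest of the proof is deterministic.

\begin{lemma}\label{lem:direction}
Let $V$ and $\gamma$ be as in Lemma~\ref{lem:hull}, and let $\Pi$ satisfy Eq.~\eqref{eqn:hull}. For every unit vector $u\in\BR^d$ there is a unit vector $\tilde u\in\BR^{m+1}$ with
\[
\forall v\in V,\quad\left|\langle u,v\rangle-\langle\tilde u,(\Pi v,0)\rangle\right|\le2\gamma .
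\]
\end{lemma}

\begin{proof}
The function $h(p)=\sqrt{\|\Pi p\|_2^2+\gamma^2}$ is smooth, and $h\ge\gamma$. On $\conv(V)$ we also have $h(p)\ge\|p\|_2-\gamma$. This is trivial if $\|p\|_2\le\gamma$, and otherwise Eq.~\eqref{eqn:hull} gives $h(p)^2\ge\|p\|_2^2-2\gamma\|p\|_2+\gamma^2$.

Let $p$ maximize $\langle u,p\rangle-h(p)$ over the compact set $\conv(V)$, and define the unit vector $\tilde u=(\Pi p,\gamma)/h(p)$. The derivative of the objective at $p$ is the linear functional
\[
L(z)=\langle u,z\rangle-\frac{\langle\Pi p,\Pi z\rangle}{h(p)}=\langle u,z\rangle-\langle\tilde u,(\Pi z,0)\rangle .
\]
For $v\in V$, the segment from $p$ to $v$ lies in $\conv(V)$, so $L(v-p)\le0$. Therefore
\[
L(v)\le L(p)=\langle u,p\rangle-h(p)+\frac{\gamma^2}{h(p)}\le\|p\|_2-h(p)+\gamma\le2\gamma .
\]
The same bound for $-v\in V$ gives $|L(v)|\le2\gamma$.
\end{proof}

It remains to pass from inner products to distances. This calculation is due to \cite{MMMR18,NN19}, and we arrange it as in \cite{CIR24}.

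\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V$ be given by Eq.~\eqref{eqn:V}, so that $V$ is symmetric and $|V|\le n^2$. Put $\gamma=\varepsilon/32$ and $m=\lceil8\gamma^{-2}\ln(3n^5)\rceil$. By Lemma~\ref{lem:hull}, a Gaussian matrix satisfies Eq.~\eqref{eqn:hull} with probability at least $1-1/n$. Fix such a matrix $\Pi$.

For each $y\in\BR^d$, choose a nearest point $x_0\in X$ and write $y=x_0+\rho u$ with $\rho\ge0$ and $\|u\|_2=1$. Take $\tilde u$ from Lemma~\ref{lem:direction} and set
\[
F(y)=(\Pi x_0,0)+\rho\tilde u\in\BR^{m+1}.
\]
For points of $X$ we have $\rho=0$, so $F(x)=(\Pi x,0)$ for all $x\in X$.

Now fix $y\in\BR^d$ and $x\in X$, and write $x=x_0+\ell v$ with $\ell\ge0$ and $v\in V$. The choice of $x_0$ gives $\rho\le\|y-x\|_2$, and then the triangle inequality gives $\ell\le2\|y-x\|_2$. We have $y-x=\rho u-\ell v$ and $F(y)-F(x)=\rho\tilde u-\ell(\Pi v,0)$. When we expand the squares, the terms $\rho^2$ cancel, and so
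\begin{align*}
\left|\|F(y)-F(x)\|_2^2-\|y-x\|_2^2\right|
&\le\ell^2|Q(v)|+2\rho\ell\left|\langle u,v\rangle-\langle\tilde u,(\Pi v,0)\rangle\right|\\
&\le2\gamma\ell^2+4\gamma\rho\ell\ \le\ 16\gamma\|y-x\|_2^2\ =\ \frac\varepsilon2\|y-x\|_2^2 .
\end{align*}
Since $\frac{1+\varepsilon/2}{1-\varepsilon/2}\le1+2\varepsilon\le(1+\varepsilon)^2$, the map $f=F/\sqrt{1-\varepsilon/2}$ satisfies both required inequalities. Its target dimension is $m+1=O(\varepsilon^{-2}\log n)$.
\end{proof}

\begin{remark}
Eq.~\eqref{eqn:hull} implies $2\gamma$-convex hull distortion, that is,
\begin{equation}\label{eqn:chd}
\forall p\in\conv(V),\quad\bigl|\|\Pi p\|_2-\|p\|_2\bigr|\le2\gamma .
\end{equation}
Indeed, the left side is at most $|Q(p)|/\|p\|_2$, which suffices when $\|p\|_2\ge\gamma$, and it is at most $\sqrt{|Q(p)|}$, which suffices otherwise. Also, the distribution of $\Pi$ entered only through Lemma~\ref{lem:tail}. Any distribution that obeys this lemma with another constant in place of $8$ can be used, with the same change in $m$. By Bernstein's inequality \cite[Section 2.8]{Vershynin18}, this includes i.i.d.\ subgaussian entries of mean $0$ and variance $1$, scaled by $1/\sqrt m$.
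\end{remark}

\subsection{Algorithm to Evaluate the Embedding}\label{sec:algorithm}

This subsection is not needed for Theorem~\ref{thm:main}. In \cite{MMMR18,NN19}, the vector $\tilde u$ is computed by semidefinite programming. The proof of Lemma~\ref{lem:direction} suggests a greedy alternative, in the manner of the perceptron and Frank-Wolfe algorithms \cite{Novikoff62,FW56}.

Given $y=x_0+\rho u$, let $V_0\subset V$ consist of the vectors $\pm(x-x_0)/\|x-x_0\|_2$ for $x\in X\setminus\{x_0\}$. These are the only directions used for $y$ in the proof above. For $s\in\BR^d$, put
\[
H(s)=\sqrt{\|\Pi s\|_2^2+\gamma^{-2}},\qquad\tilde u_s=(\Pi s,\gamma^{-1})/H(s).
\]
Start from $s=0$. While some $v\in V_0$ has $\langle u,v\rangle-\langle\tilde u_s,(\Pi v,0)\rangle>4\gamma$, replace $s$ by $s+v$. When no such $v$ remains, return $\tilde u_s$.

\begin{proposition}
If $\gamma\le1/2$ and $\Pi$ satisfies Eq.~\eqref{eqn:hull}, then this procedure makes fewer than $\gamma^{-2}$ updates.
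\end{proposition}

\begin{proof}
We have $\|\Pi v\|_2^2\le1+2\gamma\le2$ and $H(s)\ge1/\gamma$. By concavity of the square root,
\[
H(s+v)\le H(s)+\frac{2\langle\Pi s,\Pi v\rangle+\|\Pi v\|_2^2}{2H(s)}\le H(s)+\langle\tilde u_s,(\Pi v,0)\rangle+\gamma .
\]
So each update raises $\langle u,s\rangle-H(s)$ by more than $3\gamma$. After $t\ge1$ updates we have $s/t\in\conv(V)$, and Eq.~\eqref{eqn:chd} gives
\[
3\gamma t-1/\gamma<\langle u,s\rangle-H(s)\le\|s\|_2-\|\Pi s\|_2\le2\gamma t .
\]
Thus $t<\gamma^{-2}$.
\end{proof}

Since $V_0$ is symmetric, the returned vector satisfies the conclusion of Lemma~\ref{lem:direction} on $V_0$, with $4\gamma$ in place of $2\gamma$. In the proof of Theorem~\ref{thm:main}, this turns $16\gamma$ into $24\gamma$, so we take $\gamma=\varepsilon/48$.

Suppose the vectors $\Pi x$ for $x\in X$ have been stored. Finding $x_0$, the lengths $\|x-x_0\|_2$ and the numbers $\langle u,v\rangle$ takes $O(nd)$ real arithmetic operations, counting square roots. Only $\Pi s$ has to be maintained, so each round takes $O(nm)$ operations. Hence, with probability at least $1-1/n$ over $\Pi$, we obtain a terminal embedding that can be evaluated at any point in $O(nd+\varepsilon^{-4}n\log n)$ operations. Query time sublinear in $n$ is achieved by the more elaborate data structure of Cherapanamjeri and Nelson \cite{CN21}.

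\end{document}
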